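\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\Ub}{\overline{\mathbb{U}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dW}{d_{\mathrm W}}

\title{\bf Tight Sample Complexity of the Scenario Approach\\ in History-Dependent Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
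\maketitle

\begin{abstract}
We study the scenario approach to chance-constrained optimization when the distribution of each scenario may depend on everything that happened before it. Independence is replaced by a one-step condition: the conditional law of each scenario is at most $1+\kappa$ times a deterministic, unknown probability measure. No mixing is assumed. Consider a convex program in $d$ variables, with conditional laws that stay within Wasserstein distance $\rho$ of each other. We prove that the robust scenario approach with radius $r$ attains ex-post risk $\epsilon$ with confidence $1-\beta$ from
\[
O\!\left(\frac{d+d\ln(1+\kappa/v)+\ln(1/\beta)}{v}\right),\qquad v=\epsilon-\rho/r>0,
\]
scenarios. For $d\ge2$ and small $\epsilon$ and $\beta$, the method needs this many scenarios, up to a universal constant, for every $\kappa$ and every $\rho>0$. In particular, a Wasserstein bound alone does not yield any finite sample size. For non-convex programs, we extend the a posteriori certificate of Garatti and Campi to the same dependent data. Finally, for convex programs and a time-invariant dominating measure, we obtain guarantees that need no drift bound.
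\end{abstract}

\section{Introduction}

Chance-constrained optimization (CCO) seeks the cheapest decision that violates an uncertain constraint with probability at most $\epsilon$. The scenario approach replaces the unknown distribution by $N$ observations and enforces the constraint on each of them. For independent and identically distributed (i.i.d.) observations, its theory is highly developed. It includes a priori bounds for convex programs \cite{CC06,CG08}, a posteriori bounds for non-convex programs \cite{CGR18,GC25}, and recent sharpenings of these bounds \cite{Found26}. The guarantees depend on the number of scenarios that determine the solution. They require no bound on the VC dimension, which can be infinite for convex constraints in two variables.

Records of wind, load or prices are not i.i.d. Yan, Parise and Bitar \cite{YPB22} allowed the sampling distribution to drift in the Wasserstein metric, and compensated by enforcing each sampled constraint on a ball. Shukla, Zhang and Xie \cite{SZX24} carried this idea from sample average approximation to the scenario approach, for both convex and non-convex problems. In both papers the sequence of distributions is fixed in advance and the scenarios are independent. In most dynamic environments, however, the next distribution depends on what has occurred. A calm hour predicts another calm hour, and an operator's action changes the next disturbance.

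Existing results for dependent scenarios assume a finite VC dimension \cite{Lauer23}, or discard data until the remaining scenarios are independent \cite{ZRH26}. Smoothed online learning \cite{HRS24,BRS24,Blanchard25} permits general history dependence under a bound on conditional densities, but its guarantees also rest on the VC dimension or on similar measures of the whole class. The usual scenario argument meets a specific obstacle. It conditions on the scenarios that determine the solution and treats the others as fresh tests. Under history dependence, a late scenario may reveal the outcomes of earlier tests, so these tests are no longer fresh.

\subsection{Summary of Contributions}

We develop scenario theory without independence. The assumption that replaces it is the density bound of smoothed learning: the conditional law of the $t$-th scenario is at most $(1+\kappa)\QQ_t$ for some deterministic probability measure $\QQ_t$. Independent scenarios have $\kappa=0$. A system with bounded dynamics and additive nondegenerate Gaussian noise has $\kappa<\infty$, even if it is nonlinear, time-varying and operated in closed loop.

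\begin{enumerate}
\item For convex programs under Wasserstein drift, we bound the ex-post risk and obtain the sample size stated in the abstract (Theorem~\ref{thm:convex}). For $\kappa=0$ and a constant radius, the bound contains that of \cite{SZX24}.
\item For non-convex programs, we prove an a posteriori certificate (Theorem~\ref{thm:nonconvex}). For i.i.d.\ data it is exactly the certificate of \cite{GC25}.
\item We construct linear programs on which the scenario approach needs our sample size up to a universal constant, when $d\ge2$ and $\epsilon,\beta$ are small (Theorem~\ref{thm:lower}). History dependence therefore costs a factor of order $1+\ln(1+\kappa/v)$ in the dimension term, however small the drift is.
\item For convex programs with $\QQ_t$ independent of $t$, we remove the drift bound. In a stationary environment, the worst-case expected risk has order $\sqrt{\kappa d/N}$ for $d/N\le\kappa\le N/d$, up to the square root of a logarithm (Theorem~\ref{thm:stationary}). Without stationarity, a sequential version of the method incurs $O(\sqrt{(1+\kappa)dT})$ violations in $T$ steps (Theorem~\ref{thm:online}).
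\end{enumerate}

Comparing the entire trajectory with an independent one would cost a factor $(1+\kappa)^N$. Our main step, Lemma~\ref{lem:intervention}, changes the sampling law only at a set of times that determines the solution, and leaves the rest of the dynamics intact. The factor $1+\kappa$ is paid only at those times.

Section~\ref{sec:setup} formulates the problem, Section~\ref{sec:main} contains the results and proofs, and Section~\ref{sec:examples} evaluates the bounds on two examples. We write $[N]=\{1,\dots,N\}$ and $(x)_+=\max\{x,0\}$. An inequality between measures means that it holds on every measurable set.

\section{Chance Constrained Optimization with History Dependence}
\label{sec:setup}

\subsection{The Robust Scenario Problem}

Let $\chi$ be a decision set, $c$ a cost function, and $\Xi$ a Borel subset of a finite-dimensional normed space. The chance-constrained problem is
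\[
\min_{x\in\chi}\ c(x)\quad\text{s.t.}\quad \PP\{\xi\in\Xi:f(x,\xi)>0\}\le\epsilon .
\]
Fix deterministic radii $r_t\ge0$ and put
\[
\X_t(\xi)=\{x\in\chi:\ f(x,\xi')\le0\ \text{ for all }\xi'\in\Xi\text{ with }\|\xi'-\xi\|\le r_t\}.
\]
Given scenarios $\xi_1,\dots,\xi_N$ and $M\subseteq[N]$, the \emph{robust scenario problem} of \cite{SZX24} is
\[
\mathrm{RSP}(M):\qquad \min_{x\in\chi}\ c(x)\quad\text{s.t.}\quad x\in\X_t(\xi_t)\ \text{ for all }t\in M .
\]
Zero radii give the ordinary scenario problem.

\begin{assumption}[Existence]\label{as:exist}
Ties in cost are broken by a fixed total order on $\chi$. For every finite list of scenarios, the problem has a solution under this rule. As is customary, the solutions, the constraint sets and the invariant sets selected below are measurable.
\end{assumption}

We write $x_M$ for the solution of $\mathrm{RSP}(M)$, and $x^*=x_{[N]}$.

\begin{definition}[Invariant set]
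A set $I\subseteq[N]$ is \emph{invariant} if $x_I=x^*$. Throughout, $I$ is an invariant set selected from the data by any rule, and $s=|I|$.
\end{definition}

\begin{assumption}[Convexity]\label{as:convex}
The set $\chi\subseteq\mathbf R^d$ is convex, $c$ is linear, $f(\cdot,\xi)$ is convex for every $\xi$, and ties are broken lexicographically.
\end{assumption}

The following facts are standard; see \cite{CC06}.

\begin{proposition}\label{prop:basic}
Under Assumption~\ref{as:exist}, $x_M=x^*$ whenever $I\subseteq M\subseteq[N]$. If Assumption~\ref{as:convex} also holds, there is an invariant set with at most $d$ elements.
\end{proposition}

\begin{proof}
The point $x^*$ is feasible for $\mathrm{RSP}(M)$ and optimal on the larger feasible set of $\mathrm{RSP}(I)$. This proves the first claim. For the second, the points of $\chi$ strictly preferred to $x^*$ form a convex set, which has no point in common with $\bigcap_t\X_t(\xi_t)$. By Helly's theorem, at most $d+1$ of these $N+1$ convex sets already have empty intersection. The preferred set must be among them, since all the others contain $x^*$. The indices of the remaining sets form an invariant set.
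\end{proof}

In the convex case we always select $I$ with $s\le d$.

\subsection{The Environment}

\begin{definition}[Environment]
An \emph{environment} is a random sequence $y_1,\xi_1,y_2,\xi_2,\dots$, where the side information $y_t$ takes values in a standard Borel space. The \emph{history} at time $t$ is $h_t=(y_1,\xi_1,\dots,\xi_{t-1},y_t)$. The conditional law of $\xi_t$ given $h_t$ is denoted by $\PP_t$.
\end{definition}

The side information may contain forecasts, hidden states and control actions, and need not be observed. Note that $\PP_t$ is a random measure. We use $\Pr$ and $\EE$ for the law of the whole trajectory.

\begin{definition}[Violation probabilities]
For $x\in\chi$, let
\[
\VV_t(x)=\PP_t\{\xi:f(x,\xi)>0\},\qquad \UU_t(x)=\PP_t\{\xi:x\notin\X_t(\xi)\}.
\]
These random functions are evaluated at a random decision by substitution. The \emph{ex-post risk} is $\VV_{N+1}(x^*)$. It is the conditional probability, given the history, that the next scenario violates $x^*$.
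\end{definition}

Let $\dW$ be the $1$-Wasserstein distance, that is, the infimum of $\EE\|\xi-\xi'\|$ over couplings of two laws. We apply the two drift models of \cite{SZX24} to the conditional laws.

\begin{definition}[Models A and B]
\emph{Model A} holds if almost surely $\dW(\PP_i,\PP_j)\le\rho$ for all $i,j\le N+1$. \emph{Model B} holds if almost surely $\dW(\PP_i,\PP_j)\le\rho(i,j)$ for a given function $\rho(\cdot,\cdot)$.
\end{definition}

\begin{assumption}[Bounded leakage]\label{as:leak}
There are $\kappa\ge0$ and deterministic probability measures $\QQ_t$ such that almost surely
\[
\PP_t\le L\,\QQ_t\quad\text{for every }t,\qquad L:=1+\kappa .
\]
\end{assumption}

The smallest admissible $\ln L$ at time $t$ is the maximal leakage from $h_t$ to $\xi_t$ in the sense of \cite{IWK20}. Our certificates require an upper bound on $\kappa$, but no knowledge of $\QQ_t$. The assumption limits how much one scenario reveals about the past. It places no limit on how long the environment remembers the past.

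\section{Scenario Approach in History-Dependent Environments}
\label{sec:main}

We first recall how a radius absorbs drift. The next lemma is \cite[Lemma~3]{YPB22}. It concerns only two probability measures, so it holds on each trajectory for all decisions at once.

\begin{lemma}\label{lem:coupling}
If $r_t>0$, then $\VV_{N+1}(x)\le\UU_t(x)+\dW(\PP_t,\PP_{N+1})/r_t$ for every $x\in\chi$.
\end{lemma}

\begin{proof}
Take any coupling $(\xi,\xi')$ of $\PP_t$ and $\PP_{N+1}$. If $f(x,\xi')>0$, then $x\notin\X_t(\xi)$ or $\|\xi-\xi'\|>r_t$. Apply Markov's inequality to the second event and take the infimum over couplings.
\end{proof}

The next lemma takes the place of independence. For $M\subseteq[N]$, define
\[
Y_M=\prod_{t\in[N]\setminus M}\frac{\one\{x_M\in\X_t(\xi_t)\}}{1-\UU_t(x_M)} .
\]
The product is $0$ if any indicator vanishes; otherwise we use $1/0=\infty$. Its partial products are generally not a martingale, because $x_M$ may depend on scenarios that arrive after time $t$.

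\begin{lemma}\label{lem:intervention}
Under Assumptions~\ref{as:exist} and~\ref{as:leak}, every fixed $M\subseteq[N]$ satisfies $\EE Y_M\le L^{|M|}$. Moreover, the law of $(\xi_t)_{t\in M}$ is at most $L^{|M|}\bigotimes_{t\in M}\QQ_t$.
\end{lemma}

\begin{proof}
The law of $(y_1,\xi_1,\dots,y_N,\xi_N)$ is a composition of $2N$ kernels, each giving one variable conditionally on the earlier ones. After changing the kernels on null sets, we may assume that Assumption~\ref{as:leak} holds for every history. Define a second law $\widetilde{\Pr}$ by replacing the kernel of $\xi_t$ by $\QQ_t$ for each $t\in M$, and keeping all other kernels. Comparing the kernels one at a time gives
\begin{equation}\label{eq:domination}
\Pr\le L^{|M|}\,\widetilde{\Pr}.
\end{equation}

The measures $\QQ_t$ do not depend on the history. By Fubini's theorem, $\widetilde{\Pr}$ can therefore be generated in two stages. First draw $b=(b_t)_{t\in M}$ from $\bigotimes_{t\in M}\QQ_t$. Then run the environment forward with its original kernels, except that $\xi_t$ is set to $b_t$ at each $t\in M$. Together with \eqref{eq:domination}, this proves the second claim.

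Fix $b$. In the second stage, $x_M$ is a constant. For $t\notin M$, the number $\UU_t(x_M)$ is then determined by $h_t$, and it is the conditional probability that $x_M\notin\X_t(\xi_t)$. Hence the factor of $Y_M$ with index $t$ has conditional mean at most one given $h_t$. (If $\UU_t(x_M)=1$, the factor is almost surely zero.) Integrating the factors from the last to the first gives $\widetilde\EE[Y_M\mid b]\le1$. Now average over $b$ and use \eqref{eq:domination}.
\end{proof}

We next average over the sets $M$ that contain $I$, a device familiar from the i.i.d.\ theory \cite{GC25,BHMZ20}. Put
\[
\Ub=\frac1{N-s}\sum_{t\in[N]\setminus I}\UU_t(x^*).
\]
An average over the empty set is taken to be zero.

\begin{lemma}\label{lem:moment}
Under Assumptions~\ref{as:exist} and~\ref{as:leak}, for every integer $0\le m<N$,
\[
\EE\left[\one\{s\le m\}\,\frac{\binom ms}{\binom Ns}\,(1-\Ub)^{-(N-m)}\right]\le L^m .
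\]
\end{lemma}

\begin{proof}
Fix a trajectory with $s\le m$. A fraction $\binom ms/\binom Ns$ of the $m$-element sets $M\subseteq[N]$ contain $I$. For these sets, $x_M=x^*$ by Proposition~\ref{prop:basic}, so $Y_M=\prod_{t\notin M}(1-\UU_t(x^*))^{-1}$. Each $t\notin I$ is missing from a fraction $(N-m)/(N-s)$ of them. By two applications of the arithmetic--geometric mean inequality, the average of $Y_M$ over these sets is at least
\[
\prod_{t\notin I}\bigl(1-\UU_t(x^*)\bigr)^{-\frac{N-m}{N-s}}\ \ge\ (1-\Ub)^{-(N-m)} .
\]
Thus the random variable in the statement is at most the average of $Y_M$ over all $m$-element sets. Lemma~\ref{lem:intervention} bounds the expectation of that average by $L^m$.
\end{proof}

\begin{remark}[Unbounded densities]\label{rem:trunc}
Suppose only that $\PP_t$ has a density with respect to $\QQ_t$, and let $\Lambda_t$ be its value at $\xi_t$. For any $L\ge1$, the restriction of $\PP_t$ to the set where the density is at most $L$ is bounded by $L\QQ_t$. Hence \eqref{eq:domination} holds on the event $\{\max_{t\le N}\Lambda_t\le L\}$. Lemmas~\ref{lem:intervention} and~\ref{lem:moment} then hold with expectations restricted to that event. The failure probabilities in Theorems~\ref{thm:convex} and~\ref{thm:nonconvex} increase by at most $\Pr(\max_{t\le N}\Lambda_t>L)$.
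\end{remark}

\subsection{Convex Scenario Problems}

\begin{theorem}\label{thm:convex}
Let Assumptions~\ref{as:exist}--\ref{as:leak} and Model A hold, with $r_t=r>0$ for all $t$. Let $\rho/r<\epsilon<1$ and $v=\epsilon-\rho/r$. For $N>d$,
\begin{equation}\label{eq:convex}
\Pr\bigl(\VV_{N+1}(x^*)>\epsilon\bigr)\le\min_{d\le m<N}\ L^m\,\frac{\binom Nd}{\binom md}\,(1-v)^{N-m}.
\end{equation}
In particular, this probability is at most $\beta\in(0,1)$ whenever
\begin{equation}\label{eq:size}
N\ge\frac2v\left(3d+2d\ln\Bigl(1+\frac\kappa v\Bigr)+\ln\frac1\beta\right).
\end{equation}
\end{theorem}

\begin{proof}
We first bound the tail of $\Ub$. This part of the proof holds for any radii and any $v\in(0,1)$, and uses no drift model. For $s\le d\le m$ we have $\binom ms/\binom Ns\ge\binom md/\binom Nd$. Lemma~\ref{lem:moment} and Markov's inequality give
\begin{equation}\label{eq:tail1}
\Pr(\Ub\ge v)\le L^m\,\frac{\binom Nd}{\binom md}\,(1-v)^{N-m}\qquad(d\le m<N).
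\end{equation}
We claim that
\begin{equation}\label{eq:tail2}
\Pr(\Ub\ge v)\le\exp\left(-\frac{vN}2+3d+2d\ln\Bigl(1+\frac\kappa v\Bigr)\right).
\end{equation}
This is trivial if $N\le6d$. Otherwise put
\[
\lambda=\ln L,\qquad \alpha=\frac{v}{2(v+\lambda)},\qquad m=\max\{d,\lceil\alpha N\rceil\}.
\]
Then $\alpha N\le m\le\alpha N+d<N$ and $\binom Nd/\binom md\le(eN/m)^d\le(e/\alpha)^d$. The logarithm of the right side of \eqref{eq:tail1} is at most
\[
-vN+m(\lambda+v)+d\ln\frac e\alpha\ \le\ -\frac{vN}2+d\left(v+\ln(2e)+\lambda+\ln\Bigl(1+\frac\lambda v\Bigr)\right).
\]
Here $v+\ln(2e)<3$, and each of $\lambda$ and $\ln(1+\lambda/v)$ is at most $\ln(1+\kappa/v)$. This proves \eqref{eq:tail2}.

By Lemma~\ref{lem:coupling}, $\VV_{N+1}(x^*)>\epsilon$ implies $\UU_t(x^*)>v$ for every $t\le N$, and hence $\Ub>v$. The two assertions now follow from \eqref{eq:tail1} and \eqref{eq:tail2}.
\end{proof}

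Taking $L=1$ and $m=d$ in \eqref{eq:convex} gives $\binom Nd(1-\epsilon+\rho/r)^{N-d}$. This is the bound of \cite[Corollary~2]{SZX24} for independent scenarios, constant drift bound and constant radius. The last step of the proof applies without change to Model B.

\begin{corollary}
Under Model B with radii $r_t>0$, Theorem~\ref{thm:convex} holds with $\rho/r$ replaced by $\max_{t\le N}\rho(t,N+1)/r_t$.
\end{corollary}

\subsection{Non-convex Scenario Problems}

Without convexity, the size $s$ of the invariant set is known only after solving the problem. Fix $\beta\in(0,1)$. For $0\le k<N$, let $\epsilon(k)$ be the solution in $(0,1)$ of
\begin{equation}\label{eq:certificate}
\frac\beta N\sum_{m=k}^{N-1}\binom mk L^{-m}(1-\epsilon)^{m-N}=\binom Nk ,
\end{equation}
and let $\epsilon(N)=1$. The solution exists and is unique, because the left side is smaller than the right side at $\epsilon=0$ and increases strictly to infinity.

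\begin{theorem}\label{thm:nonconvex}
Under Assumptions~\ref{as:exist} and~\ref{as:leak}, $\Ub\le\epsilon(s)$ with probability at least $1-\beta$. If the radii are positive, then on the same event
\[
\VV_{N+1}(x^*)\le\epsilon(s)+\frac1{N-s}\sum_{t\in[N]\setminus I}\frac{\dW(\PP_t,\PP_{N+1})}{r_t}.
\]
\end{theorem}

\begin{proof}
For $k<N$, put
\[
\Phi_k(u)=\frac1N\sum_{m=k}^{N-1}L^{-m}\frac{\binom mk}{\binom Nk}(1-u)^{m-N},
\]
and put $\Phi_N=0$. Dividing the inequality of Lemma~\ref{lem:moment} by $L^m$ and averaging over $m$ gives $\EE\,\Phi_s(\Ub)\le1$. If $\Ub>\epsilon(s)$, then $s<N$ and $\Phi_s(\Ub)>\Phi_s(\epsilon(s))=1/\beta$. By Markov's inequality, this has probability at most $\beta$. For the second assertion, average Lemma~\ref{lem:coupling} over $t\notin I$; the case $s=N$ is trivial.
\end{proof}

The Wasserstein distances in Theorem~\ref{thm:nonconvex} are those of the realized trajectory. They may be bounded by Model A or B, or by quantities that become known only afterwards. For i.i.d.\ scenarios and zero radii, $L=1$ and $\Ub$ is the usual risk when $s<N$. Equation \eqref{eq:certificate} is then the equation of Garatti and Campi \cite{GC25}.

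Keeping only the term $m=k$ in \eqref{eq:certificate}, and using $\epsilon\le-\ln(1-\epsilon)$, gives a closed form.

\begin{corollary}\label{cor:closed}
For $k<N$,
\[
\epsilon(k)\le\frac{\ln\binom Nk+k\ln L+\ln(N/\beta)}{N-k}.
\]
\end{corollary}

\subsection{Tightness}

We now show that the term involving $\kappa$ in \eqref{eq:size} is necessary. Fix $d$, $\kappa$, $\epsilon$ and $\rho,r>0$. Let $F(N)$ be the supremum of $\Pr(\VV_{N+1}(x^*)>\epsilon)$ over all problems and environments allowed by Theorem~\ref{thm:convex}. The \emph{sample complexity} $N^*$ is the least $N_0$ such that $F(N)\le\beta$ for all $N\ge N_0$. Put
\[
\delta=\frac\rho r,\qquad v=\epsilon-\delta,\qquad \nu=\ln\frac{1-\delta}{1-\epsilon},
\]
so that $v\le\nu\le v/(1-\epsilon)$ when $\delta<\epsilon$.

\begin{theorem}\label{thm:lower}
Let $d\ge2$ and $0<\delta<\epsilon\le1/2$.
\begin{enumerate}
\item[(a)] There is a universal constant $c_0>0$ such that, if $v\le1/128$ and $\beta\le1/16$, then for every $\kappa\ge0$,
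\[
N^*\ge\frac{c_0}v\left(d+d\ln\Bigl(1+\frac\kappa v\Bigr)+\ln\frac1\beta\right).
\]
\item[(b)] For all $\kappa\ge1$ and $N\ge d$,
\[
F(N)\ge\Bigl[e^{-\nu}\Bigl(1-\exp\bigl(-\lfloor\kappa\rfloor e^{-\nu N/(d-1)}\bigr)\Bigr)\Bigr]^{d-1}.
\]
\end{enumerate}
Both bounds hold already for linear programs with a finite uncertainty set in the Euclidean plane.
\end{theorem}

The environment in the proof first observes which risky decisions have escaped all constraints by chance. It then steers the solution to one of them.

\begin{proof}
All instances come from one construction.

\emph{The program.} Fix integers $k,K\ge1$ and a partition of $[k]$ into groups $J_1,\dots,J_g$, where $k+g\le d$. Put $H=k(K^2+1)+1$. The variables are $u\in[0,K]^k$ and $z\in[0,H]^g$; any remaining variables are fixed at zero. The cost is $\sum_iu_i+\sum_lz_l$.

Call a pair $(i,j)\in[k]\times[K]$ a \emph{cell}. For a set $A$ of cells, let $\psi_i^A$ be the piecewise linear function on $[0,K]$ with
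\[
\psi_i^A(j)=j^2+\one\{(i,j)\in A\}\qquad(j=0,1,\dots,K).
\]
Its first differences are positive and its second differences are nonnegative, so it is increasing and convex. We use three kinds of constraints:
\[
\mathrm{test}(A):\ z_l\ge\sum_{i\in J_l}\psi_i^A(u_i)\ \text{ for all }l,\qquad
\mathrm{push}(i,j):\ u_i\ge j,\qquad
\mathrm{alarm}:\ z_1\ge H .
\]
Each is a finite system of linear inequalities. Any collection of them has a coordinatewise smallest feasible point, which is the unique solution. Hence Assumptions~\ref{as:exist} and~\ref{as:convex} hold. If the alarm is absent from the collection, the solution violates it.

\emph{The uncertainty set.} Fix $\delta'\in(0,\delta)$. Choose $\eta\in(0,r/2)$ so small that $2\eta\le\rho$ and $\eta+\delta'(r+2\eta)\le\rho$. In the plane, choose distinct unit vectors $e_0$ and $e_{ij}$, the latter indexed by the cells. Choose also centers $o_A$, one for each set $A$ of cells, more than $5r$ apart. The set $\Xi$ consists of the points
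\[
o_A,\qquad o_A+\eta e_{ij},\qquad o_A+(r+\eta)e_{ij},\qquad o_A+(r+2\eta)e_0 .
\]
All four kinds of points carry the constraint $\mathrm{test}(A)$. The third kind also carries $\mathrm{push}(i,j)$, and the fourth also carries the alarm.

The ball of radius $r$ around $o_A$ contains no point of the last two kinds. The ball around $o_A+\eta e_{ij}$ contains exactly one, namely $o_A+(r+\eta)e_{ij}$. Neither ball contains a point belonging to another center. Thus the robust constraint at $o_A$ is $\mathrm{test}(A)$, while the robust constraint at $o_A+\eta e_{ij}$ is $\mathrm{test}(A)$ together with $\mathrm{push}(i,j)$.

\emph{The environment.} Fix $q>0$, $p\in(0,1]$ and integers $N_1\ge0$, $R\ge1$, and let $N=N_1+kR$. At each time $t$, draw a fresh set $A_t$ that contains each cell independently with probability $1-e^{-q}$. The cells of $A_t$ are said to be \emph{struck} at time $t$.
\begin{itemize}
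\item For $t\le N_1$, let $\xi_t=o_{A_t}$. Let $j_i$ be the smallest $j$ such that $(i,j)$ is not struck during these steps, if there is one.
\item Assign the next $kR$ steps cyclically to the indices $i\in[k]$. At a step assigned to $i$, if $j_i$ exists, let $\xi_t=o_{A_t}+\eta e_{ij_i}$ with probability $p$. Otherwise let $\xi_t=o_{A_t}$.
\item Let $\xi_{N+1}=o_{A_{N+1}}+(r+2\eta)e_0$ with probability $\delta'$, and $\xi_{N+1}=o_{A_{N+1}}$ otherwise.
\end{itemize}
All coin tosses are independent of each other and of the sets $A_t$, and there is no side information. Any two conditional laws can be coupled by using the same set $A$. Their distance is therefore at most $\max\{2\eta,\eta+\delta'(r+2\eta)\}\le\rho$, so Model A holds. At a step assigned to $i$,
\[
\PP_t\le\mathrm{Law}(o_{A_t})+p\sum_{j=1}^K\mathrm{Law}(o_{A_t}+\eta e_{ij}),
\]
and at all other steps $\PP_t$ is deterministic. Hence Assumption~\ref{as:leak} holds if $Kp\le\kappa$.

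\emph{The risk.} Call an index $i$ \emph{exposed} if $j_i$ exists, $\mathrm{push}(i,j_i)$ is imposed at least once, and $(i,j_i)$ is not struck in the last $kR$ steps up to time $N$. These events are independent for different $i$. Each has probability
\begin{equation}\label{eq:exposed}
\pi=\bigl(1-(1-e^{-qN_1})^K\bigr)\,\bigl(1-(1-p)^R\bigr)\,e^{-qkR}.
\end{equation}
If all indices of a group $J_l$ are exposed, then $u_i^*=j_i$ for $i\in J_l$ and $z_l^*=\sum_{i\in J_l}j_i^2$. In that case $x^*$ violates $\mathrm{test}(A)$ whenever $A$ contains a cell $(i,j_i)$ with $i\in J_l$. Let $G$ be the total size of the fully exposed groups. Since $x^*$ also violates the alarm,
\[
\VV_{N+1}(x^*)\ge1-(1-\delta')e^{-qG}.
\]
The variable $G$ takes finitely many values, and its law does not depend on $\delta'$. Taking $\delta'$ close enough to $\delta$, we obtain
\begin{equation}\label{eq:fail}
F(N)\ge\Pr(qG>\nu).
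\end{equation}

\emph{Proof of (b).} Take $k=d-1$, a single group, $p=R=1$, $K=\lfloor\kappa\rfloor$, $N_1=N-k$ and any $q>\nu/k$. By \eqref{eq:exposed} and \eqref{eq:fail},
\[
F(N)\ge\pi^k\ge\bigl[e^{-qk}\bigl(1-\exp(-Ke^{-qN})\bigr)\bigr]^k .
\]
Let $q$ decrease to $\nu/k$.

\emph{Proof of (a).} Take $k=\lfloor d/2\rfloor\ge d/3$, singleton groups and $q=16\nu/k$. The event in \eqref{eq:fail} is $\{G>k/16\}$. Since $0\le G\le k$,
\begin{equation}\label{eq:reverse}
\EE G\ge k/8\quad\Longrightarrow\quad\Pr(G>k/16)\ge1/15>\beta .
\end{equation}

Suppose first that $\kappa\ge10^5v$. Take
\[
p=64\nu\le128v\le1,\qquad R=\lceil1/p\rceil\le\frac1{32\nu},\qquad K=\Bigl\lfloor\frac\kappa p\Bigr\rfloor,\qquad N_1=\Bigl\lfloor\frac{\ln K}q\Bigr\rfloor .
\]
The three factors in \eqref{eq:exposed} are at least $1-e^{-1}$, $1-e^{-1}$ and $e^{-1/2}$. Hence $\pi\ge1/8$, and $F(N)>\beta$ by \eqref{eq:reverse}. Moreover, $K\ge\kappa/(256v)\ge\sqrt{1+\kappa/v}$. It follows that
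\begin{equation}\label{eq:lowerkappa}
N^*>N\ge\frac{\ln K}q\ge\frac d{192\,v}\ln\Bigl(1+\frac\kappa v\Bigr).
\end{equation}

The other two terms arise already with independent scenarios, by a standard argument. Keep $k$, $q$ and the groups, take $K=1$, fix every $u_i=1$ in $\chi$, and let $\xi_t=o_{A_t}$ for all $t\le N$. Then Assumption~\ref{as:leak} holds for every $\kappa\ge0$. Inequality \eqref{eq:fail} holds with $G$ equal to the number of cells never struck up to time $N$. For $N=\lfloor k/(8\nu)\rfloor$ we have $\EE G\ge e^{-2}k\ge k/8$, so $N^*\ge k/(8\nu)\ge d/(48v)$. For every $N\ge1$ we have $\Pr(G=k)=e^{-16\nu N}$, so $N^*\ge\ln(1/\beta)/(32v)$.

If $\kappa<10^5v$, the bound $N^*\ge d/(48v)$ already gives \eqref{eq:lowerkappa} with a different universal constant. Averaging the three lower bounds proves (a).
\end{proof}

Theorems~\ref{thm:convex} and~\ref{thm:lower}(a) determine $N^*$ up to a universal constant. Part (b) has two further consequences.

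\begin{corollary}\label{cor:limit}
Let $d\ge2$ and $0<\delta<\epsilon\le1/2$.
\begin{enumerate}
\item[(i)] For every $N\ge2$, $\ \lim_{\kappa\to\infty}F(N)\ge1-\epsilon$.
\item[(ii)] If $\beta<(1-\epsilon)^{d-1}$, then
\[
(1-\epsilon)(d-1)\le\liminf_{\kappa\to\infty}\frac{vN^*}{\ln\kappa}\le\limsup_{\kappa\to\infty}\frac{vN^*}{\ln\kappa}\le d .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), apply Theorem~\ref{thm:lower}(b) using only two variables, and note that $e^{-\nu}\ge1-\epsilon$. For (ii), fix $\theta\in(0,1)$. At $N=\lfloor(1-\theta)(d-1)\nu^{-1}\ln\kappa\rfloor$, the bound in Theorem~\ref{thm:lower}(b) tends to $e^{-\nu(d-1)}>\beta$. This gives the lower limit, since $v/\nu\ge1-\epsilon$. The bound \eqref{eq:convex} with $m=d$ tends to zero uniformly over $N\ge(1+\theta)dv^{-1}\ln\kappa$, which gives the upper limit.
\end{proof}

By (i), Model A alone cannot replace independence. This is so for every $\rho>0$ and every sample size, even for linear programs in two variables.

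\subsection{Guarantees without a Drift Bound}

A process can be strongly dependent and have conditional laws that move quickly. Models A and B then give little information. We show that bounded leakage still controls the risk if the dominating measure does not change with time. In this subsection all radii are zero, so $\UU_t=\VV_t$.

Call the environment \emph{stationary} if the sequence of random measures $(\PP_t)_{t\ge1}$ is stationary. This holds, for example, when $(\xi_t)_{t\in\mathbf Z}$ is a stationary process and the only side information is its past $y_1=(\xi_t)_{t\le0}$. Neither mixing nor ergodicity is required.

\begin{theorem}\label{thm:stationary}
Let Assumptions~\ref{as:exist}--\ref{as:leak} hold with $\QQ_t=\QQ$ for all $t$, and let the environment be stationary. With $D=3d+2d\ln(1+\kappa N/d)$,
\[
\Pr\bigl(f(x^*,\xi_{N+1})>0\bigr)\le\frac{24D}N+14\sqrt{\frac{\kappa D}N}.
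\]
Conversely, if $d/N\le\kappa\le N/d$, there is a linear program and an environment of this kind for which the probability is at least $\frac14\sqrt{\kappa d/N}$.
\end{theorem}

The proof separates the points that have received much conditional probability in the past from those that have not. This splitting is adapted from smoothed online learning \cite{BRS24,Blanchard25}.

\begin{proof}
Put $W=\sum_{t=1}^N\VV_t(x^*)$, so that $W\le d+N\Ub$. By \eqref{eq:tail2}, $\Pr(N\Ub>w)\le e^{D-w/2}$ for all $w\ge d$. Integrating this tail gives
\[
\EE W\le d+2D+2\le3D .
\]

Let $\mu=L\QQ$, a measure of total mass $1+\kappa$. Let $p_t:\Xi\to[0,1]$ be a jointly measurable version of the density of $\PP_t$ with respect to $\mu$, and put $S_n=p_1+\dots+p_n$. Fix an integer $1\le\tau\le N/4$. Wherever $S_N\ge\tau$, we have $p_{N+1}\le S_N/\tau$. Integrating over the scenarios that violate $x^*$ gives
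\begin{equation}\label{eq:split}
\EE\,\VV_{N+1}(x^*)\le\frac{\EE W}\tau+a_N,\qquad a_n:=\EE\int p_{n+1}\one\{S_n<\tau\}\,d\mu .
\end{equation}
Since $S_{n+1}\ge p_2+\dots+p_{n+1}$, stationarity implies $a_{n+1}\le a_n$. At every point of $\Xi$, telescoping gives
\[
\sum_{n=2\tau}^Np_{n+1}\one\{S_n<\tau\}\le(\tau+1)\,\one\{S_{2\tau}<\tau\}.
\]
The function $2\tau-S_{2\tau}$ is nonnegative and has $\mu$-integral $2\tau\kappa$. Hence $\mu\{S_{2\tau}<\tau\}\le2\kappa$. Combining these three facts,
\[
a_N\le\frac{2\kappa(\tau+1)}{N-2\tau+1}\le\frac{8\kappa\tau}N .
\]
Thus the violation probability is at most $3D/\tau+8\kappa\tau/N$. Let $\tau_0=\min\{N/4,\sqrt{DN/\kappa}\}$, with $\tau_0=N/4$ if $\kappa=0$. If $\tau_0<1$, the asserted bound exceeds one. Otherwise $\tau=\lfloor\tau_0\rfloor\ge\tau_0/2$ gives the asserted bound.

For the converse, put $a=\frac12\sqrt{\kappa/(dN)}$ and $K=\lceil2aN\rceil$. The restrictions on $\kappa$ give $da\le1/2$ and $K\le4aN$. Minimize $\sum_ix_i$ over $[0,K]^d$. A scenario $(i,j)\in[d]\times[K]$ imposes $x_i\ge j$, and one further scenario imposes nothing.

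The side information $y_t\in[K]^d$ is a vector of counters, with $y_1$ uniform. Given the history, $\xi_t=(i,y_t(i))$ with probability $a$ for each $i$; otherwise $\xi_t$ imposes nothing. When a scenario with index $i$ occurs, counter $i$ advances by one, returning from $K$ to $1$. The uniform law of the counters is invariant, so the environment is stationary. All conditional laws lie below a single measure of mass $1+dKa\le1+\kappa$.

Counter $i$ returns from $K$ to $1$ during the first $N$ steps with probability at most $Na/K\le1/2$. If it does not, then $x_i^*<y_{N+1}(i)$. The violation probability is therefore at least $da/2=\frac14\sqrt{\kappa d/N}$.
\end{proof}

For convergence alone, a finite amount of Shannon information suffices.

\begin{corollary}\label{cor:information}
Let Assumptions~\ref{as:exist} and~\ref{as:convex} hold. Let $(\xi_t)_{t\in\mathbf Z}$ be a stationary process for which the mutual information between $\xi_1$ and $(\xi_t)_{t\le0}$ is finite. Then $\Pr(f(x^*,\xi_{N+1})>0)\to0$ as $N\to\infty$.
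\end{corollary}

\begin{proof}
Take $y_1=(\xi_t)_{t\le0}$ and let $\QQ$ be the law of $\xi_1$. Finite mutual information implies that $\PP_t$ has a density $p_t$ with respect to $\QQ$, and that $\Lambda_t=p_t(\xi_t)$ satisfies $\EE(\ln\Lambda_1)_+<\infty$. For each $\theta>0$, it follows that
\[
\Pr\Bigl(\max_{t\le N}\Lambda_t>e^{\theta N}\Bigr)\le N\Pr(\ln\Lambda_1>\theta N)\to0 .
\]
Fix $v\in(0,1)$ and $\theta<v/d$. Apply Remark~\ref{rem:trunc} to \eqref{eq:tail1}, with $m=d$ and $L=e^{\theta N}$. This gives $\Pr(\Ub\ge v)\to0$. Since $\Ub\le1$, we conclude that $\EE W=o(N)$.

Fix $B,\gamma>0$ and put $\tau=\gamma N$. Repeat \eqref{eq:split} with $\QQ$ in place of $\mu$ and $\min\{p_{n+1},B\}$ in place of $p_{n+1}$. The new terms $a_n$ are again nonincreasing, and telescoping gives $\sum_{n=0}^Na_n\le\tau+B$. Therefore
\[
\EE\,\VV_{N+1}(x^*)\le\frac{B\,\EE W}{\gamma N}+\frac{\gamma N+B}{N+1}+\EE\int(p_1-B)_+\,d\QQ .
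\]
Let $N\to\infty$, then $\gamma\to0$, and then $B\to\infty$.
\end{proof}

Corollary~\ref{cor:information} covers every stationary Gaussian process whose one-step prediction error has a nonsingular covariance, including such processes with long memory.

Without stationarity, we count violations over time. The \emph{sequential scenario approach} starts with an empty list and always uses the solution of the problem defined by its list. It appends a scenario to the list exactly when that scenario violates the current solution.

\begin{theorem}\label{thm:online}
Let Assumptions~\ref{as:exist}--\ref{as:leak} hold with $\QQ_t=\QQ$ for all $t$. With probability at least $1-\beta$, the sequential scenario approach incurs at most
\[
e\sqrt{(1+\kappa)\,d\,T}+\ln(1/\beta)
\]
violations in the first $T$ steps. For $1\le\kappa\le T/d$, there is an instance on which the expected number is at least $\frac14\sqrt{\kappa dT}$.
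\end{theorem}

The proof combines Lemma~\ref{lem:intervention} with backwards analysis \cite{Seidel93} and the classical first-moment bound for increasing subsequences.

\begin{proof}
Call a list of scenarios a \emph{chain} if each entry violates the solution defined by its predecessors. By Proposition~\ref{prop:basic}, the last entry of a chain belongs to every invariant set, and some invariant set has at most $d$ elements. Given $n$ scenarios, there are thus at most $d$ choices for the last entry of a chain that uses all of them. By induction, at most $d^n$ of their $n!$ orderings are chains. Consequently, $n$ independent draws from $\QQ$ form a chain with probability at most $d^n/n!$.

If there are at least $n$ violations, the first $n$ violating scenarios form a chain. Put $A=e\sqrt{LdT}$. A union bound over the sets of $n$ times, together with the second claim of Lemma~\ref{lem:intervention}, bounds the probability of this event by
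\[
\binom Tn\frac{(Ld)^n}{n!}\le\Bigl(\frac An\Bigr)^{2n}\le e^{-2(n-A)} .
\]
Take $n=\lceil A+\ln(1/\beta)\rceil$.

For the lower bound, use the counter example of Theorem~\ref{thm:stationary} with $N=T$. Its solution is a coordinatewise maximum, so omitting satisfied scenarios does not change it. The estimate given there shows that each of the $T$ steps is a violation with probability at least $\frac14\sqrt{\kappa d/T}$.
\end{proof}

\section{Numerical Examples}
\label{sec:examples}

We evaluate the bounds on history-dependent versions of the two examples of \cite{SZX24}. The numbers come from the formulas above; no simulation is involved. In both examples
\[
\xi_t=\varphi_t(h_t)+\sigma w_t ,
\]
where $w_t$ is a standard Gaussian vector in $\mathbf R^n$ independent of $h_t$. The maps $\varphi_t$ are arbitrary and unknown, with values in a fixed cube of side $b$. Integrating the pointwise supremum of the possible densities shows that Assumption~\ref{as:leak} holds, with a time-invariant $\QQ$, for
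\[
L=\Bigl(1+\frac b{\sigma\sqrt{2\pi}}\Bigr)^n .
\]
Model A holds in the maximum norm with $\rho=b$.

\subsection{Convex Feasible Region: Point Covering under Feedback}

We seek a shortest interval that covers the next scenario, so $n=1$ and $d=2$. Take $\sigma=1$, $b=0.2$, $r=4$, $\epsilon=0.1$ and $\beta=10^{-4}$. Then $L\approx1.080$ and $v=0.05$. Inequality \eqref{eq:convex} with $m=16$ shows that $N=340$ scenarios suffice, however the mean reacts to the past. For the same parameters, the bound $\binom N2(1-v)^{N-2}$ of \cite{SZX24}, which assumes independence, requires $N=402$.

\subsection{Non-convex Feasible Region: Quantized Control under Feedback}

In the quantized-input control problem of \cite{CGR18,SZX24}, the scenario is a $2\times2$ system matrix whose entries have standard deviation $\sigma=0.02$. Let the mean of each entry move within an interval of length $b=0.02$, in any history-dependent way. Then $n=4$ and $\ln L\approx1.34$. In Corollary~\ref{cor:closed}, dependence adds about $1.34\,s/(N-s)$ to the bound on $\Ub$. For $N=1000$ and an invariant set of size $s=3$, the addition is about $0.004$. Changing measure on the whole trajectory would instead multiply the failure probability by $L^N>e^{1300}$.

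\section{Conclusion}

Scenario guarantees survive arbitrary history dependence when each scenario leaks a bounded amount of information about the past. For convex programs under Wasserstein drift, we determined the resulting sample complexity up to a universal constant, for $d\ge2$ and small risk and confidence parameters. The same change of measure yields an a posteriori certificate for non-convex programs, as well as convex guarantees that need no drift bound.

The lower bounds concern the scenario approach, and do not exclude better guarantees for other methods. Two questions remain open here. The bounds of Theorem~\ref{thm:stationary} differ by a factor of order $\sqrt{\ln(2+\kappa N/d)}$. We also do not know the exact worst-case failure probability for $\kappa>0$, which would be the analogue of the exact i.i.d.\ result of \cite{CG08}.

\end{document}
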